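# Sleeved CoClustering by the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coCluster of sleeve-width $w$ is a large submatrix whose entries are within $w/2$ of a row effect plus a column effect. Melkman and Shaham gave a Monte-Carlo algorithm, RSLEEVE, which searches for coClusters using samples of $d$ rows. Their main theorem assumes that $d$ is *acceptable*, meaning that a sample from an optimal coCluster of sleeve-width $w/2$ identifies its columns at least half of the time. It asserts that enough iterations produce, with probability at least $1/2$, a coCluster of sleeve-width $w$ with exactly those columns and all the rows of the optimal one.

We give a short, self-contained proof. The sleeve-width is the radius of a smallest enclosing ball for the seminorm "maximum minus minimum", so entrywise estimates give way to the triangle inequality. When rows are drawn independently, as the original calculation presupposes, we obtain the theorem for every acceptable $d$, and with fewer iterations. When the sampled rows must be distinct, we obtain the original iteration count if $d-1$ is at most half the number of rows of the coCluster, and we show that some restriction is necessary. We also show that the published sufficient condition for acceptability is false, and prove a corrected one.

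**Categories and Subject Descriptors:** H.2.8 Database Applications - Data Mining; I.5.3 Pattern Recognition - Clustering.

**General Terms:** Algorithms, Theory.

**Keywords:** coclustering, sleeve-width, random sampling, oscillation seminorm.

## 1. DESCRIPTION OF THE PROBLEM

Let $A$ be a real $m\times n$ matrix, for instance the log-expression levels of $m$ genes in $n$ tissues. If some genes respond to a common regulator in some of the tissues, one expects the corresponding entries to be close to $R_i+C_j$, where $R_i$ depends only on the gene and $C_j$ only on the tissue. Melkman and Shaham [5] formalized the search for such submatrices as follows.

*Definition 1.* For a set of rows $I$ and a set of columns $J$, the *sleeve-width* is

$$sw(I,J)=2\min_{R,C}\ \max_{i\in I,\,j\in J}|A_{i,j}-R_i-C_j|.$$

*Definition 2.* Fix $0<\rho,\sigma<1$ with $\rho m\ge2$ and $\sigma n\ge2$. For $w>0$, the pair $(I,J)$ is a *coCluster of sleeve-width $w$* if $|I|\ge\rho m$, $|J|\ge\sigma n$ and $sw(I,J)\le w$.

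Our aim is a simpler proof of their near-optimality theorem [5, Theorem 2.3]. The original analysis treats separately the sleeve-width of two columns, the passage from pairs of rows to a whole submatrix, and the effect of adding a column, working with individual entries. We eliminate one of the vectors $R,C$ at the outset. A coCluster then becomes a set of points in a ball, and these steps become statements about distances to its centre.

Subsection 2.1 rewrites the algorithm in this language. Subsection 2.2 proves the theorem, along with the bound on the sample size that makes the running time polynomial. Neither proof relies on an outside result. Section 3 gives two matrices showing that our departures from the statements in [5] cannot simply be dropped.

The plan of guessing a small discriminating set is due to Procopiuc, Jones, Agarwal and Murali [7]. Its adaptation to sleeves, including the covering by three intervals that we use in Lemma 2.2, is from [5]. Shaham, Sarne and Ben-Moshe extended it to lagged and fuzzy lagged data [8], [9]. The proof in [9] retains the entrywise estimates and, like ours, bounds the success probability of a single trial. Olson and Lyons [6] select dimensions by the span of a sample in projective clustering. Pairwise tests on rows appear in Wang, Wang, Yang and Yu [10], and approximation by an anchor row in Ciaperoni, Gionis and Mannila [1].

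The tools are classical. Our seminorm is the logarithmic form of Hilbert's projective metric [4], and subtracting midpoints is the basic step of Diliberto and Straus [2]. That a data point can serve as a centre at the cost of a factor 2 is familiar from metric clustering, cf. Gonzalez [3]. The contribution here is the reduction of the analysis to these facts, together with the two corrections.

## 2. FINDING SLEEVED COCLUSTERS

### 2.1 The algorithm

Figure 1 shows the algorithm of [5]. All draws are uniform.

```
Algorithm RSLEEVE
1: repeat ℓ_R times
2:    draw a sample D of d rows;
3:    repeat ℓ_S times
4:       draw a column s, and a row r from D;
5:       J ← { j : sw(D,{s,j}) ≤ w/2 };
6:       I ← { i : sw({r,i},J) ≤ w/2 };
7:       if |I| ≥ ρm and |J| ≥ σn then put (I,J) on the list;
8: return the list.
```

**Figure 1: The algorithm of Melkman and Shaham**

**Implementation notes.**

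1. A *sample* may mean $d$ independent draws, or $d$ distinct rows. The pseudocode in [5] suggests the second meaning, but its estimate $\Pr[D\subseteq I^*]\ge\rho^d$ requires the first. We treat both, with one meaning fixed throughout. Whenever $d$ distinct rows are drawn from a set, $d$ is understood not to exceed its size.
2. The original also evaluates $sw(I,J)$ and reports the "best" pairs, without specifying a rule. As in the proof in [5], a pair counts as returned once it passes the size test.

Write $A_i$ for row $i$ and $A^j$ for column $j$. For a vector $x$ and a nonempty index set $K$, put

$$\|x\|_K=\max_{k\in K}x_k-\min_{k\in K}x_k=\max_{k,k'\in K}|x_k-x_{k'}|.$$

This is a seminorm, and it does not increase when $K$ shrinks.

**LEMMA 2.1.** *The sleeve-width is the radius of a smallest ball enclosing the rows, and also of one enclosing the columns:*

$$sw(I,J)=\min_C\max_{i\in I}\|A_i-C\|_J=\min_R\max_{j\in J}\|A^j-R\|_I. \tag{1}$$

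PROOF. The constant closest to $x$ on $K$ is the midpoint of its range, with maximum error $\frac12\|x\|_K$. In Definition 1, fix $C$ and choose each $R_i$ in this way, or fix $R$ and choose each $C_j$. □

For any seminorm, the smallest ball enclosing two points has radius half their distance: the midpoint achieves this, and the triangle inequality forbids less. Lines 5 and 6 therefore compute the balls of radius $w$ about column $s$ and row $r$:

$$J=\{j:\|A^j-A^s\|_D\le w\},\qquad I=\{i:\|A_i-A_r\|_J\le w\}. \tag{2}$$

Taking $C=A_r$ in (1) shows that **every returned pair is a coCluster of sleeve-width $w$**.

### 2.2 Near-optimality of the algorithm

The next three definitions are those of [5]. Throughout, $(I^*,J^*)$ is a coCluster of sleeve-width $w/2$.

*Definition 3.* Fix $0<\beta<1$. The *rating* of $(I,J)$ is $|I|\beta^{-|J|}$. A coCluster is *optimal* if none of the same sleeve-width has a higher rating.

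*Definition 4.* A sample $D\subseteq I^*$ is *discriminating* with respect to $s\in J^*$ if line 5, applied to $D$ and $s$, yields $J=J^*$.

We first show that small samples usually discriminate. The main theorem does not depend on this lemma, which serves to supply a value of $d$.

**LEMMA 2.2.** *Let $(I^*,J^*)$ be optimal, with $\beta|I^*|\ge\rho m$ and $\beta<1/3$, and let $s\in J^*$. A sample $D$ of $d$ rows from $I^*$ fails to be discriminating with respect to $s$ with probability at most $nd(3\beta)^{d-1}$.*

PROOF. By (1) there is a centre $R$ with $\|A^j-R\|_{I^*}\le w/2$ for all $j\in J^*$. By the triangle inequality, all these columns pass the test in (2).

Fix $j\notin J^*$ and put $x=A^j-R$. An interval of length $w/2$ contains $x_i$ for at most $\beta|I^*|$ rows $i\in I^*$. Otherwise those rows and the columns $J^*\cup\{j\}$ would form a coCluster of sleeve-width $w/2$, with the same centre $R$ and a higher rating.

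If $j$ passes the test, then

$$\|x\|_D\le\|A^j-A^s\|_D+\|A^s-R\|_D\le\tfrac32w.$$

So one of the $d$ draws, say $i$, has the $x$-values of all the others in $[x_i,\,x_i+\frac32w]$. This interval is a union of three of length $w/2$, and so holds at most a $3\beta$-fraction of $I^*$. Given any one draw, the other $d-1$ all fall in its interval with probability at most $(3\beta)^{d-1}$. This also holds for distinct rows, since removing rows that lie in the interval cannot raise the fraction remaining there. Sum over the $d$ draws and the at most $n$ columns. □

*Definition 5.* An integer $d\ge1$ is *acceptable* for $(I^*,J^*)$ if a sample of $d$ rows from $I^*$ is discriminating with probability at least $1/2$, with respect to an independent uniform $s\in J^*$.

Under the hypotheses of Lemma 2.2, $d$ is thus acceptable whenever

$$2nd(3\beta)^{d-1}\le1. \tag{3}$$

**THEOREM 2.3.** *Let $(I^*,J^*)$ be a coCluster of sleeve-width $w/2$, for example an optimal one. Let $d$ be acceptable for it, and let $p$ be the probability that line 2 draws $D\subseteq I^*$. If $\ell_R\ge2/p$ and $\ell_S\ge2/\sigma$, then with probability at least $1/2$ RSLEEVE returns a coCluster $(I,J)$ of sleeve-width $w$ with $I\supseteq I^*$ and $J=J^*$.*

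*The condition $\ell_R\ge(2/\rho)^d\ln4$ of [5] implies $\ell_R\ge2/p$ for every $d$ if the draws are independent, and for $d\le\frac12|I^*|+1$ if the rows are distinct.*

PROOF. Suppose that $D\subseteq I^*$ is discriminating with respect to $s\in J^*$, so that $J=J^*$. By (1), the rows of $I^*$ lie in a ball of radius $w/2$ for $\|\cdot\|_J$. Row $r$ is one of them, so they all lie within $w$ of $A_r$. By (2), $I\supseteq I^*$, and the pair is returned.

In one pass of the outer loop, $D\subseteq I^*$ has probability $p$. Independently, some column drawn in line 4 lies in $J^*$ with probability at least $1-(1-\sigma)^{\ell_S}\ge1-e^{-2}>0.8$. Given both events, $D$ is a sample from $I^*$, and the first such column is uniform in $J^*$ and independent of $D$. Since $d$ is acceptable, the pass succeeds with probability at least $0.4p$. All passes fail with probability at most $e^{-0.4p\ell_R}\le e^{-0.8}<1/2$.

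For the last assertion, the first draw lies in $I^*$ with probability at least $\rho$. In both stated cases, each later draw still has at least half of $I^*$ available, and so lies in $I^*$ with conditional probability at least $\rho/2$. Hence $p\ge2(\rho/2)^d$, that is, $2/p\le(2/\rho)^d$. □

**Remark:** With independent draws $p\ge\rho^d$, so $\ell_R\ge2\rho^{-d}$ suffices. This improves the bound in [5] by a factor of $2^{d-1}\ln4$. With distinct rows and any acceptable $d$, the bounds $\binom{|I^*|}{d}\ge(|I^*|/d)^d$ and $\binom md\le(em/d)^d$ give $p\ge(\rho/e)^d$, so $\ell_R\ge2(e/\rho)^d$ suffices.

### 2.3 Running time

By (2), lines 4–7 take $\mathcal O(n(m+d))$ time. Fix $\rho$, $\sigma$ and $\beta<1/3$, and assume that an optimal coCluster of sleeve-width $w/2$ has $\beta|I^*|\ge\rho m$. The least $d$ satisfying (3) is $(1+o(1))\log n/\log(1/3\beta)$. With independent draws, $\ell_R=\lceil2\rho^{-d}\rceil$ and $\ell_S=\lceil2/\sigma\rceil$, the guarantee of Theorem 2.3 is therefore obtained in time

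$$m\cdot n^{\,1+\log(1/\rho)/\log(1/3\beta)+o(1)}.$$

## 3. COUNTEREXAMPLES ON SYNTHETIC DATA

Both matrices below have integer entries, and $w=1/2$. Two columns therefore have sleeve-width at most $w/2$ on a set of rows exactly when their difference is constant on that set.

### 3.1 Size of discriminating set

Lemma 2.2 of [5] claims that $2n(3\beta)^d\le1$ can stand in place of (3). Its proof bounds the chance that the sample falls in a fixed interval, although the interval depends on the sample. The claim fails for every $d\ge2$, under either meaning of sampling.

Take a prime $q\ge12\cdot6^d$, and index the $m=q^d$ rows by $\mathbb F_q^d$. Up to scalar multiples there are $N=(q^d-1)/(q-1)\le2q^{d-1}$ nonzero linear forms on this space. Give each of them a column, reading its values as integers in $\{0,\dots,q-1\}$, and add $2N$ zero columns. Put $\sigma=2/3$ and $\rho=\beta=2/q$.

A coCluster of sleeve-width $w/2$ has at least $2N$ columns, so it includes a zero column. It cannot also include a form, because a form is constant on at most $m/q<\rho m$ rows. The unique optimum $(I^*,J^*)$ thus consists of all rows and the zero columns. It satisfies $\beta|I^*|=\rho m$, and $2n(3\beta)^d\le12\cdot6^d/q\le1$.

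However, any $d$ points of $\mathbb F_q^d$ lie on an affine hyperplane. Some form is therefore constant on $D$, and its column passes the test against every $s\in J^*$. No sample of $d$ rows is discriminating.

### 3.2 Number of iterations of the algorithm

With distinct rows, $\ell_R\ge(2/\rho)^d\ln4$ is not sufficient for every acceptable $d$. Take $n=3$, with row $i$ equal to $(0,0,-i)$ for $i\le12$ and to $(0,i,-i)$ for $12<i\le m$. Put $\rho=12/m$ and $\sigma=2/3$.

Two different columns have constant difference on two different rows only when the columns are $1,2$ and both rows are among the first twelve. Hence $I^*=\{1,\dots,12\}$, $J^*=\{1,2\}$ is the only coCluster of sleeve-width $w/2$, and $d=12$ is acceptable. Any sample other than $I^*$ gives $J=\{s\}$, which fails the size test.

With $\ell_R=\lceil(2/\rho)^{12}\ln4\rceil$, the probability of returning anything is therefore at most $\ell_R/\binom m{12}$. As $m\to\infty$, this bound tends to $2^{12}\,12!\,\ln4/12^{12}<0.31$.
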